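# Retraction Rules and the Existence of Solutions of Noncoercive Vector Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider nonconvex vector optimization problems in which the bounded parts of the level sets are sequentially compact. Existence theorems of recession type move a far point of a level set back along its own direction, or along a nearby one. We let the moves follow general compact rules, convex in their infinitesimal part, and we observe them through a map that controls boundedness on one level set. For a solid proper ordering cone, a family of rules guarantees weak efficient solutions if and only if it has no trap, that is, no nonempty closed set avoiding the origin inside which every rule can be followed. In finite dimensions, this is an eigenvalue condition for linear rules and a controllability condition for homogeneous Lipschitz vector fields. We obtain efficient solutions, also for cones with empty interior, if the cone has no strictly decreasing chain of length $\omega_1$ or if the bounded parts of the level sets are compact. The noncoercive theorem of Gutiérrez and López follows without its regularization hypothesis, and we characterize the cones for which its hypotheses always yield an efficient solution.

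**Keywords** Vector optimization · Efficient solution · Weak efficient solution · Noncoercive existence result · Retraction · Viability

**Mathematics Subject Classification** 49J27 · 49J53 · 90C26 · 90C29

## 1 Introduction

The purpose of this paper is to determine which information about the far points of the level sets forces a vector optimization problem to have a solution. The decision space is normed, the image space is locally convex, and the objective function need not be convex, quasiconvex or coercive.

Our starting point is the theorem of Gutiérrez and López [1, Theorem 5.3], recalled below as Theorem 2.1. It extends to weak efficiency a scalar result of Ito and Kunisch [2], in the line of Baiocchi, Buttazzo, Gastaldi and Tomarelli [3]. Its main hypothesis concerns unbounded sequences $(x^k)$ in colevel sets. The directions $x^k/\|x^k\|$ must converge in norm, and a backward step along their limit $v$ must not worsen the objective.

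For scalar problems, Auslender [4] (see also [5]) and Penot [6] relaxed such hypotheses to conditions that are also necessary. Auslender allows steps along vectors at distance less than one from $v$. Bertsekas and Tseng [7] based a theory of set intersections on radial steps. For objectives ordered by the nonnegative orthant, more recent existence results use vector asymptotic functions [8], asymptotic cones [9], Palais–Smale and tameness conditions [10], or nondegeneracy of polynomial data at infinity [11].

The retraction steps in [1–4, 7] work because they reduce the norm. The moves that a problem offers need not do so: they may spiral, or they may approach the origin only when several of them are combined. We encode such moves as *rules* and identify the only obstruction to an existence theorem, which we call a *trap*. The main results are the following.

- Suppose that the bounded parts of the level sets are sequentially compact, and that the level sets obey a family of rules without traps, as specified in assumption (R). Then weak efficient solutions exist if the cone is solid and proper. Efficient solutions exist for any convex cone under a chain condition or a compactness condition (Theorem 5.1).
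- For a solid proper cone, every family with a trap is obeyed by a problem with no weak efficient solution (Theorem 5.2(a)). The absence of traps is characterized for linear rules and for homogeneous Lipschitz vector fields in $\mathbb R^m$ (Proposition 4.1). It can hold even though no norm is nonincreasing along the moves (Example 4.1).
- The theorem of [1] holds without its regularization hypothesis (Corollary 5.1). Its hypotheses always give an efficient solution exactly when the cone has no strictly decreasing chain of length $\omega_1$ (Theorem 5.2(b)).
- In reflexive spaces, norm convergence of the directions can be replaced by $v\neq0$, the cone need not be solid, and the steps may have any length up to $h\|x^k\|$ for a fixed $h<2$. The constant $2$ is optimal (Corollary 5.2).

Our method is to rescale the level sets and pass to a limit. The idea of deducing recurrence from the stability of a scaling limit comes from fluid limits in queueing theory [12], and the tangency condition in the definition of a trap comes from viability theory [13]. The chain arguments leading to efficient solutions are classical [14, 15]. To our knowledge, the characterization of the admissible rules is new, also for scalar problems.

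Section 2 fixes the setting. Section 3 introduces rules and traps and proves the basic theorem on sequences of sets. Section 4 gives tests for the absence of traps. Section 5 contains the existence results, their converses and a comparison with earlier work. Section 6 concludes.

## 2 Preliminaries

Let $X$ be a real normed space with closed unit ball $\mathbb B$, and let $\sigma$ be a Hausdorff linear topology on $X$ coarser than the norm topology. Let $Y$ be a real Hausdorff locally convex space and $P\subset Y$ a convex cone containing $0$. We write $y\le y'$ if $y'-y\in P$. Unless stated, $P$ need not be closed, pointed, solid ($\operatorname{int}P\ne\emptyset$) or proper ($P\neq Y$).

We denote by $P^+$ the set of continuous linear functionals that are nonnegative on $P$. If $P$ is closed, then $y\in P$ iff $\xi(y)\ge0$ for all $\xi\in P^+$. If $P$ is solid and proper, then $P^+\ne\{0\}$, each $\xi\in P^+\setminus\{0\}$ is positive on $\operatorname{int}P$, and $\operatorname{int}P\subset P\setminus(-P)$.

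We study the problem
$$\min\nolimits_P\{F(x):x\in X\},\tag{$\mathcal P$}$$
where $F:X\to Y\cup\{+\infty_P\}$ and $\operatorname{dom}F:=F^{-1}(Y)\neq\emptyset$. Constraints are encoded by the value $+\infty_P$, and we put $\xi\circ F=+\infty$ outside $\operatorname{dom}F$. The level sets and, for solid proper $P$, the colevel sets are
$$\operatorname{lev}_yF:=\{x\in\operatorname{dom}F:F(x)\le y\},\qquad \operatorname{colev}_yF:=\{x\in\operatorname{dom}F:F(x)-y\notin\operatorname{int}P\}.$$
Note that $\operatorname{lev}_yF\subset\operatorname{colev}_yF$.

The letter $Q$ stands either for $P\setminus(-P)$ or, when $P$ is solid and proper, for $\operatorname{int}P$. In both cases,
$$0\notin Q,\qquad Q\subset P,\qquad Q+P\subset Q.\tag{1}$$
A point $\bar x\in\operatorname{dom}F$ is *$Q$-minimal* if no $x\in\operatorname{dom}F$ satisfies $F(\bar x)-F(x)\in Q$. The two choices of $Q$ give the *efficient* and the *weak efficient* solutions of $(\mathcal P)$, respectively.

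The following two assumptions are taken from [1].

**Assumption (H$_\sigma$).** *The ball $\mathbb B$ is sequentially $\sigma$-compact.*

**Assumption (A).** *If $(x^k)$ lies in a colevel set, $\|x^k\|\to\infty$ and $x^k/\|x^k\|\overset\sigma\to v$, then*

(i) *$x^k/\|x^k\|\to v$ in norm;*

(ii) *there are $r_k\in(0,\|x^k\|)$ such that $F(x^k-r_kv)\le F(x^k)$ for all large $k$.*

**Theorem 2.1** ([1, Theorem 5.3]) *Let $P$ be closed, solid and proper. Suppose that* (H$_\sigma$) *and* (A) *hold and that the colevel sets of $F$ are sequentially $\sigma$-closed. Suppose also that $F+\varepsilon\rho(\|\cdot\|)q$ has bounded colevel sets for all $\varepsilon>0$, where $q\in\operatorname{int}P$, $\rho:\mathbb R_+\to\mathbb R_+$ is increasing and $\rho\circ\|\cdot\|$ is sequentially $\sigma$-lower semicontinuous. Then the set of weak efficient solutions is nonempty and sequentially $\sigma$-closed.*

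We call the last assumption the *regularization hypothesis*. The next lemma is known (see [1, Section 4]), and we include its short proof.

**Lemma 2.1** *Let $P$ be closed, solid and proper, and let the colevel sets of $F$ be sequentially $\sigma$-closed. Then $\xi\circ F$ is sequentially $\sigma$-lower semicontinuous for each $\xi\in P^+\setminus\{0\}$, and the level sets of $F$ are sequentially $\sigma$-closed.*

*Proof* Let $x^n\overset\sigma\to x$, let $c<(\xi\circ F)(x)$ be real, and fix $q\in\operatorname{int}P$. There is $y$ with $\xi(y)\ge c$ and $x\notin\operatorname{colev}_yF$: take $y=F(x)-\varepsilon q$ with small $\varepsilon>0$ if $x\in\operatorname{dom}F$, and a large multiple of $q$ otherwise. For large $n$ we have $x^n\notin\operatorname{colev}_yF$, and so $(\xi\circ F)(x^n)>c$. The second assertion follows because $\operatorname{lev}_yF$ is the intersection of the sets $\{\xi\circ F\le\xi(y)\}$ over $\xi\in P^+\setminus\{0\}$. □

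**Definition 2.1** A family $(y^\alpha)$ indexed by ordinals, in particular a sequence, is *$Q$-decreasing* if $y^\alpha-y^\beta\in Q$ whenever $\alpha<\beta$. The set $Q$ is *short* if no $Q$-decreasing family is indexed by the first uncountable ordinal $\omega_1$.

**Lemma 2.2** *If $P$ is solid and proper, then $\operatorname{int}P$ is short. The set $P\setminus(-P)$ is short if some $\xi\in P^+$ is positive on it, and also if $P$ is closed and $Y$ is a separable normed space.*

*Proof* In each case there is a countable set $\Xi\subset P^+$ such that every element of $Q$ has a positive value under some $\xi\in\Xi$. One functional suffices in the first two cases. In the third, take a countable weak\* dense subset of the intersection of $P^+$ with the dual unit ball, which is weak\* compact and metrizable.

Suppose that $(y^\alpha)_{\alpha<\omega_1}$ is $Q$-decreasing. A nonincreasing real function on $\omega_1$ is eventually constant, since $\mathbb R$ does not contain uncountably many disjoint nonempty open intervals. As $\Xi$ is countable, there is $\alpha<\omega_1$ with $\xi(y^\alpha)=\xi(y^{\alpha+1})$ for all $\xi\in\Xi$. This contradicts $y^\alpha-y^{\alpha+1}\in Q$. □

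Let $Z$ be a closed subset of a Banach space. Its contingent cone $T_Z(u)$ at $u\in Z$ consists of the limits of sequences $(d^n)$ such that $u+s_nd^n\in Z$ for some $s_n>0$ with $s_n\to0$. We use two classical results.

- *Ekeland's principle* [16]. If $f$ is continuous and bounded below on a nonempty complete metric space and $c>0$, there is a point $p$ with $f(p')>f(p)-c\,d(p,p')$ for all $p'\ne p$.
- *Nagumo's theorem* (see [13]). A closed set $Z\subset\mathbb R^m$ is forward invariant under the flow of a Lipschitz vector field $g$ iff $g(u)\in T_Z(u)$ for all $u\in Z$.

## 3 Retraction rules and traps

In this section $E$ is a real Banach space, with unit sphere $\mathbb S_E$ and closed unit ball $\mathbb B_E$.

**Definition 3.1** A *rule* in $E$ is a compact, possibly empty, set $\Gamma\subset\mathbb S_E\times E\times\mathbb R_+$ such that $\{w:(v,w,0)\in\Gamma\}$ is convex for every $v$.

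A sequence $(C_k)$ of subsets of $E$ *obeys* $\Gamma$ if the following holds. Whenever $k_1<k_2<\cdots$, $e^j\in C_{k_j}$ and $\|e^j\|\to\infty$, there exist, along a subsequence, $s_j>0$ and $w^j\in E$ such that
$$e^j-s_jw^j\in C_{k_j}\quad\text{and}\quad\Big(\frac{e^j}{\|e^j\|},\,w^j,\,\frac{s_j}{\|e^j\|}\Big)\ \text{converges to an element of }\Gamma.\tag{2}$$

Thus a triple $(v,w,r)\in\Gamma$ describes a move from a far point with direction $v$, along $-w$, with relative step size $r$. The value $r=0$ represents steps that are small compared with the distance to the origin. No lower bound on their size is imposed. The moves in (A)(ii) correspond to triples $(v,v,r)$ with $0\le r\le1$.

**Definition 3.2** Let $\mathcal G$ be a nonempty family of rules in $E$. A *trap* for $\mathcal G$ is a nonempty closed set $Z\subset E$ with $0\notin Z$ and the following property. For each $u\in Z$ and each $\Gamma\in\mathcal G$, there is $(u/\|u\|,w,r)\in\Gamma$ such that one of these conditions holds:

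(T1) $r>0$ and $u-r\|u\|w\in Z$;

(T2) $r=0$ and $-w\in T_Z(u)$.

*Remark 3.1* (a) The directions of the points of a trap lie in a compact set. Hence the intersection of a trap with any closed ball is compact.

(b) Let $Z$ be a trap, $\lambda>0$, $e\in\lambda Z$, $\Gamma\in\mathcal G$ and $\varepsilon>0$. Applying (T1) or (T2) at $e/\lambda$, we find $s>0$ and $w$ such that $e-sw\in\lambda Z$ and $(e/\|e\|,w,s/\|e\|)$ is within distance $\varepsilon$ of $\Gamma$.

The next theorem is the core of the paper.

**Theorem 3.1** *For a nonempty family $\mathcal G$ of rules in $E$, the following are equivalent.*

(a) *$\mathcal G$ has no trap.*

(b) *Every sequence $(C_k)$ of nonempty closed subsets of $E$ that obeys all the rules of $\mathcal G$ satisfies $\sup_k\operatorname{dist}(0,C_k)<\infty$.*

*Proof* (b)⇒(a) If $Z$ is a trap, the sets $C_k=kZ$ obey each rule, by Remark 3.1(b) and the compactness of the rule. Moreover, $\operatorname{dist}(0,C_k)\to\infty$.

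(a)⇒(b) Suppose that (b) fails. After passing to a subsequence, $t_k:=\operatorname{dist}(0,C_k)$ is positive and tends to infinity. We show that
$$Z:=\bigcap_n\operatorname{cl}\bigcup_{k\ge n}Z_k,\qquad\text{where } Z_k:=C_k/t_k,$$
is a trap.

*Step 1: the limit set.* Call $(z^j)$ a *selection* if $z^j\in Z_{k_j}$ for some $k_1<k_2<\cdots$. Then $Z$ is the set of limits of convergent selections. Every selection satisfies $\|z^j\|\ge1$, so $\|t_{k_j}z^j\|\to\infty$. Rescaling (2) gives the following property.

(∗) For every selection $(z^j)$ and every $\Gamma\in\mathcal G$ there are, along a subsequence, $s_j>0$ and $w^j$ such that $z^j-s_jw^j\in Z_{k_j}$ and $(z^j/\|z^j\|,w^j,s_j/\|z^j\|)$ converges to an element of $\Gamma$.

In particular, every bounded selection has a convergent subsequence. Since each $Z_k$ contains a point of norm at most $2$, the set $Z$ is nonempty. It is closed, and its points have norm at least $1$.

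Now fix $u\in Z$ and $\Gamma\in\mathcal G$, and put $v:=u/\|u\|$. Assume that no triple of $\Gamma$ satisfies (T1) at $u$. We must find one that satisfies (T2). The set $W:=\{w:(v,w,0)\in\Gamma\}$ is compact and convex. Fix $\varepsilon\in(0,1)$ and let $W_\varepsilon:=W+\varepsilon\mathbb B_E$, which is closed, bounded and convex.

*Step 2: small steps are available near $u$.* We claim that there are $\delta>0$ and $k_0$ such that
$$k\ge k_0,\ z\in Z_k,\ \|z-u\|\le\delta\ \Longrightarrow\ z-sw\in Z_k\ \text{ for some }s\in(0,\varepsilon],\ w\in W_\varepsilon.\tag{3}$$
Otherwise there is a selection $z^j\to u$ none of whose terms admits such a step. Apply (∗) to it, and let $(v,w,r)\in\Gamma$ be the limit. The points $z^j-s_jw^j$ form a selection converging to $u-r\|u\|w$, so this point belongs to $Z$. Since (T1) fails, $r=0$. Hence $s_j\to0$ and $w^j\to w\in W$. For large $j$, the pair $(s_j,w^j)$ is then a step of the excluded kind. This proves (3). As $u\in Z$, it follows in particular that $W\ne\emptyset$.

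*Step 3: accumulation of small steps.* Put
$$M:=1+\max_{w\in W}\|w\|,\qquad \eta:=\min\{\varepsilon,\delta/(2M)\},\qquad K_\varepsilon:=\{(s,-sw):s\ge0,\ w\in W_\varepsilon\}.$$
The set $K_\varepsilon$ is a closed convex cone in $\mathbb R\times E$, and $\|e\|\le Ms$ for all $(s,e)\in K_\varepsilon$. Take a selection $z^j\to u$ with $k_j\ge k_0$ and $\|z^j-u\|\le\delta/2$ for all $j$. The set
$$A_j:=\big((0,z^j)+K_\varepsilon\big)\cap\big([0,\eta]\times Z_{k_j}\big)$$
is nonempty and complete for the metric $|s-s'|+\|z-z'\|$.

Apply Ekeland's principle on $A_j$ to the function $(s,z)\mapsto-s$, with $c=1/(M+2)$, and let $(s,z)$ be the resulting point. No other point $(s',z')$ of $A_j$ lies in $(s,z)+K_\varepsilon$. Indeed, such a point would satisfy
$$0<s'-s<\frac{(s'-s)+\|z'-z\|}{M+2}\le\frac{M+1}{M+2}(s'-s).$$

We have $\|z-u\|\le\delta/2+M\eta\le\delta$. By (3), there are $s''\in(0,\varepsilon]$ and $w\in W_\varepsilon$ with $b^j:=z-s''w\in Z_{k_j}$. Put $\tau_j:=s+s''$. The pair $(\tau_j,b^j)$ lies in $(s,z)+K_\varepsilon\subset(0,z^j)+K_\varepsilon$ and differs from $(s,z)$, so it does not belong to $A_j$. Therefore
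$$\eta<\tau_j\le2\varepsilon,\qquad(\tau_j,\,b^j-z^j)\in K_\varepsilon.$$

*Step 4: passage to the limit.* The selection $(b^j)$ is bounded. Along a subsequence, $b^j\to b\in Z$ and $\tau_j\to\tau_\varepsilon\in[\eta,2\varepsilon]$. Since $K_\varepsilon$ is closed, $b=u-\tau_\varepsilon w_\varepsilon$ for some $w_\varepsilon\in W_\varepsilon$.

We have thus found, for each $\varepsilon\in(0,1)$, a number $\tau_\varepsilon\in(0,2\varepsilon]$ and a vector $w_\varepsilon\in W+\varepsilon\mathbb B_E$ with $u-\tau_\varepsilon w_\varepsilon\in Z$. By the compactness of $W$, the vectors $w_\varepsilon$ converge to some $w\in W$ along a sequence $\varepsilon\to0$. Then $-w\in T_Z(u)$, which is (T2). So $Z$ is a trap, contrary to (a). □

## 4 Tests for the absence of traps

For a real $m\times m$ matrix $A$ and $h\ge0$, we define the *linear rule* in the Euclidean space $\mathbb R^m$ by
$$\Gamma_{A,h}:=\{(v,Av,r):\|v\|=1,\ 0\le r\le h\}.$$
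Given a nonempty family $(g_i)$ of Lipschitz, positively homogeneous vector fields on $\mathbb R^m$, we denote by $\mathcal O(u)$ the set of points that can be reached from $u$ by following in succession finitely many of the flows $\dot u=-g_i(u)$, each for a nonnegative time.

**Proposition 4.1** (a) *Let $\Gamma$ be a rule in $E$. Suppose that there are $h>0$ and an equivalent norm $N$ such that $r\le h$ and $N(v-hw)<N(v)$ for all $(v,w,r)\in\Gamma$. Then $\{\Gamma\}$ has no trap.*

(b) *The family $\{\Gamma_{A,h}\}$ has no trap iff every complex eigenvalue $\lambda$ of $A$ satisfies $h|\lambda|^2<2\operatorname{Re}\lambda$.*

(c) *Let $K\subset\mathbb R^m$ be a closed cone and $\Gamma_i:=\{(v,g_i(v),0):v\in K,\ \|v\|=1\}$. The family $(\Gamma_i)$ has a trap iff $\operatorname{cl}\mathcal O(u)\subset K\setminus\{0\}$ for some $u$. In particular, for $K=\mathbb R^m$ it has no trap iff $0\in\operatorname{cl}\mathcal O(u)$ for all $u$.*

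*Proof* (a) Let $Z$ be a trap. By Remark 3.1(a), $N$ attains its minimum over $Z$ at some $u$. Put $v:=u/\|u\|$. By convexity,
$$N(v-r'w')\le N(v)-\frac{r'}h\big(N(v)-N(v-hw')\big)\qquad(0<r'\le h,\ w'\in E).$$
Hence, if $(v,w,r)\in\Gamma$, then $N(u-r'\|u\|w')<N(u)$ for all $r'\in(0,h]$ and all $w'$ near $w$. This excludes both (T1) and (T2) at $u$.

(b) If the inequalities hold, they remain valid for some $h'>h$. Then $|1-h'\lambda|<1$ for all eigenvalues, and
$$N(v):=\sum_{n\ge0}\|(I-h'A)^nv\|$$
is a norm with $N(v-h'Av)=N(v)-\|v\|$. So part (a) applies with $h'$.

Conversely, suppose that $h|\lambda|^2\ge2\operatorname{Re}\lambda$ for an eigenvalue $\lambda$. A left eigenvector gives a nonzero real-linear map $\zeta:\mathbb R^m\to\mathbb C$ with $\zeta(Au)=\lambda\zeta(u)$. Put $Z:=\{u:|\zeta(u)|\ge1\}$. If $h>0$, then $|1-h\lambda|\ge1$, so $u-hAu\in Z$ for all $u\in Z$, and (T1) holds. If $h=0$, then $\operatorname{Re}\lambda\le0$, so $e^{-tA}u\in Z$ for all $u\in Z$ and $t\ge0$, and (T2) holds.

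(c) By homogeneity and Nagumo's theorem, the traps are exactly the nonempty closed subsets of $K\setminus\{0\}$ that are forward invariant under all the flows. Such a set contains $\operatorname{cl}\mathcal O(u)$ for each of its points $u$. Conversely, $\operatorname{cl}\mathcal O(u)$ is always forward invariant, because the flows are continuous. □

The inequality in (b) describes the stability region of the explicit Euler method. Part (a) is the norm-reducing mechanism behind the earlier results. The next example shows that the absence of traps is a weaker requirement.

*Example 4.1* (a) Let $(\varrho,\theta)$ be polar coordinates in $\mathbb R^2$ and let $J$ be the rotation by $\pi/2$. Put
$$g(u):=(1+4\sin4\theta)\,u-Ju,\qquad g(0):=0.$$
Along $\dot u=-g(u)$ we have $\dot\theta=1$, and $\log\varrho+\theta-\cos4\theta$ is constant. All trajectories therefore tend to $0$, and the corresponding rule, with $K=\mathbb R^2$, has no trap.

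However, no norm $N$ is nonincreasing along all trajectories. Suppose that one is. Since $g$ commutes with $J$, we may replace $N$ by a multiple of $N+N\circ J$ and assume that $N(1,0)=N(0,1)=1$. The trajectory starting at $(1,0)$ has $\theta(t)=t$ and $\varrho(t)=e^{\cos4t-1-t}$. Thus
$$N(u(\pi/4))\le\sqrt2\,e^{-2-\pi/4}<e^{-\pi/2}=N(u(\pi/2)),$$
a contradiction.

(b) Let $g_1(u)=(4u_2,-u_1)$ and $g_2(u)=(u_2,-4u_1)$. The nonzero orbits of each field are ellipses, so each rule alone has traps. The first flow takes $(1,0)$ to $(0,1/2)$, and the second takes $(0,1/2)$ to $(-1/4,0)$. Since every orbit meets the horizontal axis and the flows are linear, $0\in\operatorname{cl}\mathcal O(u)$ for all $u$. Hence the two rules together have no trap.

## 5 Noncoercive existence results

Fix $x^0\in\operatorname{dom}F$ and put $S:=\operatorname{lev}_{F(x^0)}F$. Our assumptions concern only the behavior of $F$ on $S$.

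**Assumption (C).** *For all $y\in F(S)$ and $R>0$, the set $\operatorname{lev}_yF\cap R\mathbb B$ is sequentially $\sigma$-compact.*

This holds if (H$_\sigma$) holds and the level sets are sequentially $\sigma$-closed. In the next assumption, $\mathcal G$ is a nonempty family of rules in a Banach space $E$.

**Assumption (R).** *There is a map $L:S\to E$, not necessarily linear, with the following properties.*

(i) *The set $\{x\in S:\|Lx\|\le R\}$ is bounded for every $R>0$. If $x^n,x\in S$, $x^n\overset\sigma\to x$ and $Lx^n\to e$ in norm, then $Lx=e$.*

(ii) *For every $Q$-decreasing sequence $(y^k)$ in $F(S)$, the sequence of sets $L(\operatorname{lev}_{y^k}F)$ obeys every rule of $\mathcal G$.*

The simplest choice of $L$ is the identity. Another is a projection onto finitely many coordinates, and then no condition is imposed on the directions $x^k/\|x^k\|$ in $X$.

**Theorem 5.1** *Suppose that* (C) *holds and that* (R) *holds for a family $\mathcal G$ without traps. Suppose also that one of the following conditions is satisfied:*

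(α) *$Q$ is short;*

(β) *the sets in* (C) *are $\sigma$-compact.*

*Then, for every $x\in S$, there is a $Q$-minimal solution $\bar x$ of $(\mathcal P)$ with $F(\bar x)\le F(x)$.*

By Lemma 2.2, (α) is automatic for weak efficient solutions. Condition (β) is automatic if $\sigma$ is metrizable and, by the Eberlein–Šmulian theorem, if $\sigma$ is the weak topology.

*Proof* The hypotheses pass to smaller level sets, so we may take $x=x^0$.

*Step 1: if $(y^k)\subset F(S)$ is $Q$-decreasing, the sets $S_k:=\operatorname{lev}_{y^k}F$ have a common point.* These sets are nonempty, nested and contained in $S$.

Each $L(S_k)$ is closed. Indeed, let $x^n\in S_k$ and $Lx^n\to e$. By (R)(i), the sequence $(x^n)$ is bounded. By (C), a subsequence $\sigma$-converges to some $z\in S_k$, and $Lz=e$ by (R)(i).

By (R)(ii) and Theorem 3.1, there are points $z^k\in S_k$ with $\sup_k\|Lz^k\|<\infty$. By (R)(i), they lie in some ball $R\mathbb B$. By (C), a subsequence $\sigma$-converges. Its limit lies in every $S_k$, because $S_k\cap R\mathbb B$ is sequentially $\sigma$-compact and $\sigma$ is Hausdorff.

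*Step 2: chains have lower bounds.* Write $y'\sqsubset y$ if $y-y'\in Q$. By (1), this is a strict partial order. Let $\mathcal C$ be a maximal chain in $F(S)$. We claim that some $\bar x\in S$ satisfies $F(\bar x)\le y$ for all $y\in\mathcal C$. This is clear if $\mathcal C$ has a least element, so assume that it has none.

Suppose that (α) holds. If every countable subset of $\mathcal C$ had a strict lower bound in $\mathcal C$, transfinite recursion would give a $Q$-decreasing family indexed by $\omega_1$. Hence some countable set $D\subset\mathcal C$ has no such bound. Choose a $Q$-decreasing sequence in $\mathcal C$ that is eventually below each element of $D$. It is then eventually below each element of $\mathcal C$, and Step 1 gives $\bar x$.

Suppose that (β) holds, and put $\mu(y):=\inf\{\|z\|:z\in\operatorname{lev}_yF\}$. If $\mu$ were unbounded on $\mathcal C$, we could choose $y^k\in\mathcal C$ with $\mu(y^k)$ strictly increasing to infinity. Since $y\le y'$ implies $\mu(y)\ge\mu(y')$, this sequence would be $Q$-decreasing, contrary to Step 1. So we may take $R>\sup_{\mathcal C}\mu$. The sets $\operatorname{lev}_yF\cap R\mathbb B$ with $y\in\mathcal C$ form a chain of nonempty $\sigma$-compact sets, and they have a common point $\bar x$.

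*Step 3: $\bar x$ is $Q$-minimal.* Suppose that $F(\bar x)-F(z)\in Q$ for some $z\in\operatorname{dom}F$. Then $z\in S$, and (1) gives $F(z)\sqsubset y$ for all $y\in\mathcal C$. This contradicts the maximality of $\mathcal C$. □

We first deduce a stronger form of Theorem 2.1.

**Corollary 5.1** *Assume the hypotheses of Theorem 2.1, except for the regularization hypothesis.*

(a) *For each $x^0\in\operatorname{dom}F$ there is a weak efficient solution $\bar x$ with $F(\bar x)\le F(x^0)$. The set of weak efficient solutions is sequentially $\sigma$-closed.*

(b) *The point $\bar x$ can be chosen efficient if $P\setminus(-P)$ is short, or if $\sigma$ is metrizable or is the weak topology.*

(c) *For each $\xi\in P^+\setminus\{0\}$, the function $\xi\circ F$ attains its minimum.*

*Proof* Assumption (C) follows from (H$_\sigma$) and Lemma 2.1. The space $X$ is complete. Indeed, by (H$_\sigma$), a Cauchy sequence has a $\sigma$-convergent subsequence and closed balls are sequentially $\sigma$-closed, so the sequence converges in norm. Take $E=X$ and let $L$ be the identity. Then (R)(i) holds.

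Since $S\subset\operatorname{colev}_{F(x^0)}F$, assumptions (H$_\sigma$) and (A)(i) show that, whenever $x^k\in S$ and $\|x^k\|\to\infty$, a subsequence of $x^k/\|x^k\|$ converges in norm. Let $V$ be the set of all such limits. It is compact: given $v^n\in V$, choose $x^n\in S$ with $\|x^n\|\ge n$ and $\big\|x^n/\|x^n\|-v^n\big\|<1/n$, and extract a convergent subsequence of directions.

By (A)(ii), property (R)(ii) holds, for either choice of $Q$, with the rule $\{(v,v,r):v\in V,\ 0\le r\le1\}$. This rule has no trap, by Proposition 4.1(a) with $h=1$. Theorem 5.1 now gives the existence assertions in (a) and (b). The set of weak efficient solutions is $\bigcap_{x\in\operatorname{dom}F}\operatorname{colev}_{F(x)}F$, so it is sequentially $\sigma$-closed.

For (c), take $q\in\operatorname{int}P$ with $\xi(q)=1$. Then $\{\xi\circ F\le c\}\subset\operatorname{colev}_{cq}F$ for all $c\in\mathbb R$, so the scalar function $\xi\circ F$ satisfies (A). By Lemma 2.1, part (a) applies to it. □

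If $\xi$ is positive on $P\setminus(-P)$, the minimizers in (c) are properly efficient in the sense of linear scalarization.

Neither the condition on traps nor the alternative (α)/(β) can be removed from Theorem 5.1. In fact, we have two exact converses.

**Theorem 5.2** *Let $P$ be solid and proper.*

(a) *Let $\mathcal G$ be a nonempty family of rules in $E$. Every problem satisfying* (C) *and* (R) *for $\mathcal G$, with $Q=\operatorname{int}P$, has a weak efficient solution iff $\mathcal G$ has no trap. If there is a trap, a counterexample exists in which $X=E$, $\sigma$ is the norm topology, $L$ is the identity, $F\ge0$, the colevel sets are closed, and* (R) *holds for both choices of $Q$.*

(b) *Let $P$ also be closed. Every problem with ordering cone $P$ that satisfies the hypotheses of Theorem 2.1 has an efficient solution iff $P\setminus(-P)$ is short.*

*Proof* The "if" parts follow from Theorem 5.1 and Corollary 5.1.

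(a) Let $Z$ be a trap and put $D_n:=\bigcup_{j\ge n}jZ$ for integers $n\ge1$. Since $\operatorname{dist}(0,Z)>0$, each ball meets only finitely many of the sets $jZ$. By Remark 3.1(a), the intersection of $D_n$ with any closed ball is compact. For $x\in D_1$, let $\nu(x):=\max\{j:x\in jZ\}$. Fix $q\in\operatorname{int}P$ and define
$$F(x):=q/\nu(x)\ \text{ if }x\in D_1,\qquad F(x):=+\infty_P\ \text{ otherwise}.$$
Each nonempty level or colevel set of $F$ is one of the sets $D_n$. So these sets are closed and (C) holds.

Let $x\in D_1$, $\Gamma\in\mathcal G$ and $\varepsilon>0$. Remark 3.1(b) with $\lambda=\nu(x)$ gives $s>0$ and $w$ such that $F(x-sw)\le F(x)$ and $(x/\|x\|,w,s/\|x\|)$ is within distance $\varepsilon$ of $\Gamma$. As $\Gamma$ is compact, (R) follows. Finally, $\nu$ is unbounded, so no point is weak efficient.

(b) Let $(y^\alpha)_{\alpha<\omega_1}$ be $Q$-decreasing for $Q=P\setminus(-P)$. Let $X$ be the space of bounded, countably supported real functions on $\omega_1$ with the supremum norm, and let $\sigma$ be the topology of pointwise convergence. A diagonal argument gives (H$_\sigma$). Denote by $\chi_\alpha$ the characteristic function of $[0,\alpha)$. Put $F(\chi_\alpha):=y^\alpha$, and $F:=+\infty_P$ elsewhere.

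Each nonempty colevel set has the form $\{\chi_\alpha:\alpha\ge\beta\}$. Such a set is sequentially $\sigma$-closed. Indeed, every sequence of countable ordinals has a nondecreasing subsequence $(\alpha_n)$, and then $\chi_{\alpha_n}\overset\sigma\to\chi_{\sup\alpha_n}$ with $\sup\alpha_n<\omega_1$. Since $\operatorname{dom}F$ is bounded, (A) and the regularization hypothesis, with $\rho(t)=t$, hold trivially. No $\chi_\alpha$ is efficient, because $y^\alpha-y^{\alpha+1}\in Q$. □

The obstruction in (b) does occur: take $Y=\ell^\infty(\omega_1)$ with its usual cone and $y^\alpha=-\chi_\alpha$.

The next corollary keeps the form of assumption (A) but weakens both of its parts. The finite-dimensional reduction in its proof is in the spirit of the finitely well-positioned sets of Marinacci and Montrucchio [17].

**Corollary 5.2** *Let $X$ be a reflexive Banach space and $P$ any convex cone. Let the level sets of $F$ be sequentially weakly closed, and fix $h\in(0,2)$. Suppose that, whenever $x^k\in S$, $\|x^k\|\to\infty$ and $x^k/\|x^k\|\rightharpoonup v$ weakly, the following hold:*

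(i) *$v\ne0$;*

(ii) *along a subsequence, there are $r_k\in(0,h\|x^k\|]$ and $w^k\rightharpoonup v$ with $F(x^k-r_kw^k)\le F(x^k)$.*

*Then $S$ contains an efficient solution. The statement is false for $h=2$.*

*Proof* We first show that there are a continuous linear map $L:X\to\mathbb R^m$ and $R_0>0$ such that
$$\|Lx\|\ge\|x\|\quad\text{for all }x\in S\text{ with }\|x\|\ge R_0.\tag{4}$$
Suppose not. Then, for each finite set $\Phi\subset X^*$ and each $n$, some $x\in S$ with $\|x\|\ge n$ satisfies $|\varphi(x)|<\|x\|/n$ for all $\varphi\in\Phi$.

Start with any $x^1\in S$. Given $x^1,\dots,x^n$, choose a finite set $\Phi_n$ in the dual unit ball, containing the previous ones, such that $\max_{\varphi\in\Phi_n}|\varphi(x)|\ge\|x\|/2$ on the span of these points. Then choose $x^{n+1}$ as above for $\Phi_n$ and $n$. A subsequence of $x^n/\|x^n\|$ converges weakly to some $v$ in the closed span of $(x^n)$, and every $\varphi\in\bigcup_n\Phi_n$ vanishes at $v$. On this closed span we have $\sup\{|\varphi(x)|:\varphi\in\bigcup_n\Phi_n\}\ge\|x\|/2$. Hence $v=0$, contrary to (i). This proves (4).

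With $\sigma$ the weak topology, (C), (β) and (R)(i) now hold. Let $x^j\in S$ and $\|Lx^j\|\to\infty$. Along a subsequence, $x^j/\|x^j\|\rightharpoonup v$, and $c:=\|Lv\|=\lim\|Lx^j\|/\|x^j\|\ge1$ by (4). With $r_j$ and $w^j$ as in (ii), we have
$$L(x^j-r_jw^j)=Lx^j-(cr_j)\frac{Lw^j}c,\qquad\frac{Lw^j}c\to\frac{Lv}c=\lim\frac{Lx^j}{\|Lx^j\|},\qquad\limsup\frac{cr_j}{\|Lx^j\|}\le h.$$
So (R)(ii) holds for $\Gamma_{I,h}$. This rule has no trap by Proposition 4.1(b), and Theorem 5.1 applies.

For $h=2$, consider $F(t)=e^{-|t|}$ on $\mathbb R$, with $r_k=2|x^k|$ and $w^k=v$. □

Nonradial rules lead to a first-order criterion.

**Corollary 5.3** *Let $P$ be closed, and let $F:\mathbb R^m\to Y$ be such that $\xi\circ F$ is $C^1$ for all $\xi\in P^+$. Let $(g_i)$ be a nonempty family of Lipschitz, positively homogeneous vector fields with $0\in\operatorname{cl}\mathcal O(u)$ for all $u$. Suppose that for each $i$ there is a continuous vector field $G_i$, with $G_i(x)=g_i(x)+o(\|x\|)$ as $\|x\|\to\infty$, and a closed ball outside which*
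$$\langle\nabla(\xi\circ F)(x),G_i(x)\rangle\ge0\quad\text{for all }\xi\in P^+.$$
*Then, for every $x^0$, there is an efficient solution $\bar x$ with $F(\bar x)\le F(x^0)$.*

*Proof* The level sets are closed, so (C) and (β) hold. Fix $i$ and a point $x\neq0$ outside the corresponding ball. By Peano's theorem, the equation $\dot\gamma=-G_i(\gamma)$ has a local solution with $\gamma(0)=x$. Each $\xi\circ F$ is nonincreasing along it for small times, so $F(\gamma(t))\le F(x)$ for small $t>0$. Moreover, $\gamma(t)=x-t\|x\|w_t$, where $w_t\to G_i(x)/\|x\|$ as $t\downarrow0$.

Since $G_i(x)/\|x\|-g_i(x/\|x\|)\to0$ as $\|x\|\to\infty$, assumption (R) holds with $L$ the identity and the rules of Proposition 4.1(c) for $K=\mathbb R^m$. This family has no trap, and Theorem 5.1 applies. □

For $g(x)=Ax$, the corollary applies whenever all eigenvalues of $A$ have positive real part. It also applies to the fields of Example 4.1.

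*Remark 5.1* (a) If $S$ is bounded, (R) holds with $L=0$ and the empty rule. This covers the existence of weak efficient solutions in [9, Theorem 3.1], whose hypothesis makes every objective coercive on the feasible set. The retractive sequences of sets of [7] obey $\Gamma_{I,0}$. The tests in [8, 10, 11], and the further tests in [7], exploit other structure, and we do not claim that our rules replace them.

(b) Norm-reducing conditions such as that of [4] correspond to a single one-dimensional rule. Suppose that, for every $Q$-decreasing $(y^k)\subset F(S)$ and all $x^k\in\operatorname{lev}_{y^k}F$ with $\|x^k\|\to\infty$, infinitely many $x^k$ can be replaced by a point of $\operatorname{lev}_{y^k}F$ of smaller norm. Define $\tilde F(x,t):=F(x)$ if $\|x\|\le t$, and $\tilde F(x,t):=+\infty_P$ otherwise. Then $\tilde F$ satisfies (R) with $L(x,t)=t$ and the rule $\Gamma_{I,1}$ in $\mathbb R$.

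(c) The condition in (b) holds trivially once the sets $\operatorname{lev}_{y^k}F$ are known to have a common point. Like the conditions in [4, 6], it is therefore necessary a posteriori for the existence of such points. What Theorems 5.1 and 5.2(a) add is an exact description of the rules that suffice a priori. By Example 4.1(a), these include rules that reduce no norm.

We finish with a simple problem to which Theorem 5.1 applies although both parts of (A) fail.

*Example 5.1* Let $X=\mathbb R^2\times\ell^2$ with the weak topology, $Y=\mathbb R^2$ and $P=\mathbb R^2_+$. Let $(e_n)$ be the canonical basis of $\ell^2$. For $a\in\mathbb Z^2$, put $\Psi(a):=n^2e_n$ if $a=(n,0)$ with $n\ge1$, and $\Psi(a):=0$ otherwise. On $\operatorname{dom}F:=\mathbb Z^2\times\ell^2$, define
$$F(a,u):=\big(\|u-\Psi(a)\|+(-1)^{a_1},\ \|u-\Psi(a)\|-(-1)^{a_1}\big).$$
The level sets are sequentially weakly closed, and the nonempty ones are unbounded.

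The points $((2n,0),4n^2e_{2n})$ all have the value $(1,-1)$, and their directions converge weakly to $0$. So (A)(i) fails, as does condition (i) of Corollary 5.2 on any level set containing them. The points $((2n,\lfloor2\sqrt2\,n\rfloor),0)$ have the same value, and their limit direction has irrational slope. Every step along that direction leaves $\operatorname{dom}F$, so (A)(ii) fails.

Now take $L(a,u):=a$. Property (R)(i) holds because $\|u-\Psi(a)\|$ is bounded on level sets. For large $a$, let $d$ be a point of $2\mathbb Z^2$ nearest to $a/\sqrt{\|a\|}$. The move
$$(a,u)\mapsto(a-d,\ u-\Psi(a)+\Psi(a-d))$$
preserves $F$. As $\|a\|\to\infty$, we have $d/\|d\|-a/\|a\|\to0$ and $\|d\|/\|a\|\to0$. Thus (R)(ii) holds for $\Gamma_{I,0}$, and Theorem 5.1 gives an efficient solution in every nonempty level set.

## 6 Conclusions

For problems satisfying the compactness assumption (C) and ordered by a solid proper cone, we have characterized the families of rules that guarantee a weak efficient solution: they are the families without traps. The radial condition of [1] is one such rule, and the regularization hypothesis used there is not needed. The same families give efficient solutions for arbitrary convex cones, provided that $P\setminus(-P)$ is short or the bounded parts of the level sets are compact. For closed solid proper cones, shortness is exactly what the hypotheses of [1] require for this conclusion.

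Our rules are compact, and their infinitesimal part is convex. Both properties are used in the proof of Theorem 3.1. We leave open how the notion of trap should be modified when either is dropped.
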